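# A SHORT PROOF OF AN $\mathcal O(n\log(1/\epsilon))$ BOUND FOR MONTEIRO'S LONG-STEP ALGORITHM FOR SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Monteiro's convergence theorem for the feasible long-step path-following algorithm for semidefinite programming [*SIAM J. Optim.*, 7 (1997), pp. 663–678]. We carry out the linear programming argument on the unsymmetrized dual step and transfer its conclusion to the true iterate by one elementary matrix lemma. The proof covers the whole parameter range of the original theorem and guarantees a longer step. For fixed centering and lower neighborhood parameters in $(0,1)$, and a strictly feasible starting point in the neighborhood, the unmodified algorithm reduces the duality gap by a factor $\epsilon$ in $\mathcal O(n\log(1/\epsilon))$ iterations, where $n$ is the order of the matrices. For the one-sided neighborhood, the original bound is $\mathcal O(n^{3/2}\log(1/\epsilon))$.

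**Key words.** semidefinite programming, interior-point methods, long-step methods, HKM direction, iteration complexity

**AMS subject classifications.** 65K05, 90C22, 90C51

## 1. Introduction

This paper concerns the main result of Monteiro [5], namely Theorem 5.2 and its Corollary 5.3. That result extends the long-step method of Kojima, Mizuno, and Yoshise [3] from linear programming (LP) to semidefinite programming (SDP). It uses the search direction of Helmberg et al. [1] and Kojima, Shindoh, and Hara [4], now called the HKM direction. Its iteration bound in the one-sided neighborhood is $\mathcal O(n^{3/2}\log(1/\epsilon))$, which exceeds the LP bound by a factor $\sqrt n$. (A short-step result of [4] is also reproved in [5]; we do not treat it here.)

Later analyses include those of Zhang [10] and Monteiro and Zhang [6], which use Kronecker products, and that of Schmieta and Alizadeh [7], which uses Jordan algebras. Like [5], they compare the eigenvalues of the product of the new iterates with those of a scaled symmetrization of that product. They then bound a second-order term at the cost of a condition number, which is the source of the factor $\sqrt n$. The LP bound was recovered for other directions by Sturm and Zhang [8] and in [6]. The recent $\mathcal O(n\log(1/\epsilon))$ method of Yamashita and Yang [9] likewise relies on Nesterov–Todd scaling. We have not found this bound for Monteiro's algorithm in the literature.

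Our proof postpones the symmetrization of the dual step to the end. Before symmetrization, the second-order term is controlled exactly as in LP, by one application of the Pythagorean theorem. Lemma 3.1 then shows that symmetrizing loses nothing. No estimate of the symmetrized dual direction is needed, and neither are condition numbers, Kronecker products, or eigenvalue inequalities for nonsymmetric matrices.

Several ingredients are borrowed, although everything used is proved below. The unsymmetrized step comes from [1, 4]. The scaling and the cancellation of a skew-symmetric term come from [5]. The estimate behind Lemma 4.3 is the standard LP one, whose matrix form appears in [4, Corollary 7.7] and [5, Lemmas 5.6 and 5.7]. The eigenvector argument within Lemma 3.1 is a classical proof of a special case of Lyapunov's theorem (see [2, Chapter 2] for that theorem). Our contribution is Lemma 3.1 together with the observation that the HKM step satisfies its hypotheses.

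Section 2 puts the search direction in scaled form, section 3 proves the matrix lemma, and section 4 proves the convergence theorem.

### 1.1. Notation and terminology

All matrices are real. We write $P\bullet Q\equiv\operatorname{Tr}P^TQ$ and $\operatorname{sym}Q\equiv(Q+Q^T)/2$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The space of symmetric $n\times n$ matrices is $\mathcal S$. For $P,Q\in\mathcal S$, the relation $P\succeq Q$ ($P\succ Q$) means that $P-Q$ is positive semidefinite (definite).

## 2. The primal–dual direction and some technical results

Let $C,A_1,\dots,A_m\in\mathcal S$ and $b\in\mathbb R^m$, with the $A_i$ linearly independent. Consider the dual pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\max\Big\{b^Ty:\sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

Let $F^0$ be the set of feasible triples $(X,S,y)$ with $X,S\succ0$. The duality gap of such a triple is $X\bullet S$, and we put $\mu\equiv X\bullet S/n$. Given $\sigma\in[0,1]$, the search direction of [5] is the solution $(\Delta X,\Delta S,\Delta y)\in\mathcal S\times\mathcal S\times\mathbb R^m$ of

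$$\operatorname{sym}\big(X^{-1/2}(X\Delta S+\Delta XS)X^{1/2}\big)=\sigma\mu I-X^{1/2}SX^{1/2},\tag{1}$$

$$A_i\bullet\Delta X=0\quad(i=1,\dots,m),\qquad\sum_{i=1}^m\Delta y_iA_i+\Delta S=0.\tag{2}$$

By (2), we have $\Delta X\bullet\Delta S=0$, and the point

$$(X(\alpha),S(\alpha),y(\alpha))\equiv(X,S,y)+\alpha(\Delta X,\Delta S,\Delta y)$$

satisfies the equality constraints for every $\alpha$.

Define

$$D\equiv\mu^{-1}X^{1/2}SX^{1/2},\qquad U\equiv X^{-1/2}\Delta XX^{-1/2},\qquad V\equiv\sigma I-D-DU.$$

Then $D\succ0$ is similar to $XS/\mu$, its trace is $n$, and (1) reads

$$\mu^{-1}X^{1/2}\Delta SX^{1/2}=\operatorname{sym}V.\tag{3}$$

Thus $V$ is the scaled dual direction before symmetrization.

The square linear system (1)–(2) has a unique solution. Indeed, in its homogeneous version the right-hand side of (3) is $-\operatorname{sym}(DU)$. Taking the inner product with $U$ gives $\operatorname{Tr}UDU=0$, so $\Delta X$, $\Delta S$, and $\Delta y$ vanish in turn.

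**LEMMA 2.1.** *For $\alpha\in\mathbb R$, let $Y\equiv I+\alpha U$, $B\equiv D+\alpha V$, and $\nu\equiv1-\alpha+\alpha\sigma$. Then*

(a) $U\bullet V=0$;

(b) $X(\alpha)=X^{1/2}YX^{1/2}$ *and* $S(\alpha)=\mu X^{-1/2}(\operatorname{sym}B)X^{-1/2}$;

(c) $\operatorname{sym}(YB)=(1-\alpha)D+\alpha\sigma I+\alpha^2\operatorname{sym}(UV)$;

(d) $X(\alpha)\bullet S(\alpha)=\nu\,(X\bullet S)$.

*Proof.* Since $U$ is symmetric, (3) gives $U\bullet V=U\bullet\operatorname{sym}V=\mu^{-1}\Delta X\bullet\Delta S=0$. It also gives (b). Statement (c) holds because

$$YB=(1-\alpha)D+\alpha\sigma I+\alpha(UD-DU)+\alpha^2UV$$

and $UD-DU$ is skew-symmetric. Finally, (a)–(c) yield $X(\alpha)\bullet S(\alpha)=\mu\operatorname{Tr}YB=\mu n\nu$. ∎

## 3. A technical result about matrices

The following lemma turns bounds on $\operatorname{sym}(YB)$ into bounds on $\operatorname{sym}B$.

**LEMMA 3.1.** *Let $Y,Z\succ0$ satisfy $Y+Z=tI$ for a scalar $t$, and let $B\in\mathbb R^{n\times n}$ be such that $ZB$ is symmetric. Then, for every $c\in\mathbb R$,*

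$$\operatorname{sym}(YB)\succeq cI\quad\Longrightarrow\quad\operatorname{sym}B\succeq cY^{-1}.$$

*The same implication holds with $\preceq$ on both sides.*

*Proof.* As $Y$ and $Z$ commute, $ZY^{-1}$ and $YZ^{-1}$ are symmetric positive definite. We may therefore replace $B$ by $B-cY^{-1}$ and assume $c=0$. If $ZBv=\lambda v$ with $0\ne v\in\mathbb R^n$, then

$$0\le v^TYBv=\lambda\,v^TYZ^{-1}v,$$

so $\lambda\ge0$. Hence $ZB\succeq0$, and

$$t\operatorname{sym}B=\operatorname{sym}(YB)+ZB\succeq0.$$

Since $t>0$, the first implication follows. Applying it to $-B$ and $-c$ gives the second. ∎

## 4. Long-step path-following algorithm

For $\gamma\in[0,1)$ and $\Gamma\in[\gamma,\infty]$, let

$$\mathcal N(\gamma,\Gamma)\equiv\{(X,S,y)\in F^0:(1-\gamma)\mu\le\lambda_i(XS)\le(1+\Gamma)\mu,\ i=1,\dots,n\},$$

where $\lambda_i(XS)$ are the eigenvalues of $XS$. When $\Gamma=\infty$, upper bounds involving $\Gamma$ are omitted here and below. The algorithm of [5] is as follows.

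**LONG-STEP METHOD.** *Fix $\gamma,\sigma\in(0,1)$, $\Gamma\in[\gamma,\infty]$, and $(X^0,S^0,y^0)\in\mathcal N(\gamma,\Gamma)$. At the $k$th iterate, solve (1)–(2) and move to $(X(\alpha_k),S(\alpha_k),y(\alpha_k))$. Here $\alpha_k$ is the largest number in $[0,1]$ for which the whole segment traversed lies in $\mathcal N(\gamma,\Gamma)$.*

We state the main theorem and its consequence for this method first, and prove the theorem afterwards.

**THEOREM 4.1.** *Let $\gamma\in[0,1)$, $\Gamma\in[\gamma,\infty]$, and $\sigma\in[0,1]$, with $(\gamma,\sigma)\ne(0,1)$. Set*

$$\theta\equiv(1-\sigma)^2+\frac{\gamma\sigma^2}{1-\gamma},\qquad\hat\alpha\equiv\frac{\sigma\gamma}{n\theta}.\tag{4}$$

*If $(X,S,y)\in\mathcal N(\gamma,\Gamma)$ and the direction solves (1)–(2), then for every $\alpha\in[0,\hat\alpha]$,*

(a) $(X(\alpha),S(\alpha),y(\alpha))\in\mathcal N(\gamma,\Gamma)$;

(b) $X(\alpha)\bullet S(\alpha)=(1-\alpha+\alpha\sigma)(X\bullet S)$.

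Theorem 5.2 of [5] asserts (a) and (b) for $0\le\alpha\le\tilde\alpha$, where

$$\tilde\alpha=\Big(\frac{1-\gamma}{1+\Gamma}\Big)^{1/2}\hat\alpha\le\hat\alpha .$$

It is therefore contained in Theorem 4.1. At the excluded pair $(\gamma,\sigma)=(0,1)$ we have $\theta=0$, so $\tilde\alpha$ is undefined as well.

**COROLLARY 4.2.** *The iterates of the long-step method satisfy*

$$X^k\bullet S^k\le(1-\tau)^k(X^0\bullet S^0),\qquad\tau\equiv\frac{\sigma(1-\sigma)\gamma}{n\theta}.$$

*Hence, for $\epsilon\in(0,1)$, we have $X^k\bullet S^k\le\epsilon\,(X^0\bullet S^0)$ once $k\ge\tau^{-1}\log(1/\epsilon)$. For fixed $\gamma,\sigma\in(0,1)$, this threshold is $\mathcal O(n\log(1/\epsilon))$, uniformly in $\Gamma\in[\gamma,\infty]$.*

*Proof.* By Lemma 2.1(d), every $\alpha\in[0,1]$ giving a point of $\mathcal N(\gamma,\Gamma)$ satisfies $\det(X(\alpha)S(\alpha))\ge((1-\gamma)\sigma\mu)^n>0$. These $\alpha$ thus form a closed set, and $\alpha_k$ exists. Theorem 4.1 gives $\alpha_k\ge\hat\alpha$, since $\hat\alpha<1$ by (5) below. By Lemma 2.1(d), each iteration multiplies the gap by $1-(1-\sigma)\alpha_k\le1-\tau\le e^{-\tau}$. ∎

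The proof of the theorem needs one estimate on the size of the direction.

**LEMMA 4.3.** *Under the hypotheses of Theorem 4.1,*

$$\|UV\|\le n\theta,\qquad\|U\|^2\le\frac{n\theta}{1-\gamma}.$$

*Proof.* Let $F\equiv D^{1/2}U$ and $G\equiv D^{-1/2}V$. Then $F+G=\sigma D^{-1/2}-D^{1/2}$ and $F\bullet G=U\bullet V=0$. Since $\operatorname{Tr}D=n$ and $D\succeq(1-\gamma)I$,

$$\|F\|_F^2+\|G\|_F^2=\sigma^2\operatorname{Tr}D^{-1}-2\sigma n+n\le n\Big(\frac{\sigma^2}{1-\gamma}-2\sigma+1\Big)=n\theta.$$

Both bounds follow, because $UV=F^TG$ and $U=D^{-1/2}F$. ∎

*Proof of Theorem 4.1.* Statement (b) is Lemma 2.1(d). To prove (a), fix $\alpha\in[0,\hat\alpha]$, take $Y$, $B$, and $\nu$ from Lemma 2.1, and put

$$Z\equiv(1-\alpha)I-\alpha U.$$

Then $Y+Z=(2-\alpha)I$ and $B=\alpha\sigma I+DZ$. In particular, $ZB=\alpha\sigma Z+ZDZ$ is symmetric.

We check that $Y,Z\succ0$. By (4), $\theta\ge\gamma\sigma^2/(1-\gamma)$, and also $\theta=\gamma+(1-\gamma-\sigma)^2/(1-\gamma)\ge\gamma$. These inequalities give, in turn,

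$$\hat\alpha^2\theta\le\frac{\gamma(1-\gamma)}{n^2},\qquad\hat\alpha^2\le\frac{1-\gamma}{n^2}.\tag{5}$$

As $\hat\alpha=0$ when $\gamma=0$, we always have $\alpha<1$. If $n\ge2$, then (5) and Lemma 4.3 yield

$$(\alpha+\alpha\|U\|)^2\le2\alpha^2+2\alpha^2\|U\|^2\le\frac{2(1-\gamma)}{n^2}+\frac{2\gamma}{n}<1,$$

so $Y,Z\succ0$. If $n=1$, then $UV=0$ and $U+V=\sigma-1$, so $-1\le U\le0$ and $Y,Z\ge1-\alpha>0$.

Next, Lemma 4.3 and (4) give $\alpha^2\|UV\|\le\alpha\sigma\gamma$. Insert this and $(1-\gamma)I\preceq D\preceq(1+\Gamma)I$ into Lemma 2.1(c). Since $\gamma\le\Gamma$, we obtain

$$(1-\gamma)\nu I\preceq\operatorname{sym}(YB)\preceq(1+\Gamma)\nu I.$$

Lemma 3.1 now gives

$$(1-\gamma)\nu Y^{-1}\preceq\operatorname{sym}B\preceq(1+\Gamma)\nu Y^{-1}.\tag{6}$$

As $\nu>0$, both $Y$ and $\operatorname{sym}B$ are positive definite. By Lemma 2.1(b), so are $X(\alpha)$ and $S(\alpha)$, and their product is similar to $\mu Y^{1/2}(\operatorname{sym}B)Y^{1/2}$. By (6), its eigenvalues lie between $(1-\gamma)\nu\mu$ and $(1+\Gamma)\nu\mu$. Since $\nu\mu=X(\alpha)\bullet S(\alpha)/n$, this proves (a). ∎

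## 5. Concluding remarks

The notation of Lemma 4.3 shows why the shorter argument is also sharper. The proof in [5] works with $\operatorname{sym}(Y\operatorname{sym}B)$, and must therefore bound

$$U\operatorname{sym}V=\tfrac12\big(F^TG+D^{-1/2}FG^TD^{1/2}\big).$$

The second summand is responsible for the factor $((1+\Gamma)/(1-\gamma))^{1/2}$. Lemma 3.1 allows us to work with $\operatorname{sym}(YB)$, where that summand does not occur.

The proof of Theorem 4.1 uses (2) only to preserve the equality constraints and to obtain $\Delta X\bullet\Delta S=0$. Exchanging $X$ and $S$ therefore proves Theorem 4.1 and Corollary 4.2 for the companion direction [5, equation (7)] as well.
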